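# Minimax Optimal, Embarrassingly Parallel MCMC with Slowly Mixing Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel MCMC recovers a posterior by multiplying density estimates built on $M$ machines from $T$ samples each. Neiswanger, Wang and Xing bounded the mean integrated squared error of this product by $cT^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder subposteriors on $\mathbb R^d$. Their analysis fixes $M$ and treats the samples as independent. We remove both restrictions. For chains whose mixing coefficients decay like $k^{-a}$, we determine the minimax risk for every $a>0$, up to constants that depend on neither $M$ nor $T$. The rate changes form at $a=1$ and at $a=\beta/(\beta+d)$. One combination procedure, which is told nothing about the mixing, attains it in every regime. For $a<1$ we prove that the original estimator is polynomially slower at every deterministic bandwidth.

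## 1. Introduction

When data are spread over many machines, a Markov chain Monte Carlo (MCMC) sampler can spend most of its time communicating. Neiswanger, Wang and Xing [19] proposed a way to avoid this cost. Machine $m$ samples a *subposterior* $p_m$ that involves only its own data. Kernel estimates of the $M$ subposteriors are then multiplied to estimate $p_1\cdots p_M$, which is proportional to the full posterior. Their main result [19, Theorem 5.3] bounds the mean integrated squared error (MISE) of this estimate by $cT^{-2\beta/(2\beta+d)}$.

That theorem leaves two questions open. First, its constant depends on $M$ in an unspecified way. Second, its proof uses the variance bound for independent samples, although the samples come from Markov chains. For fixed $M$, known inequalities cover chains with summable mixing coefficients [23]. However, Metropolis samplers on heavy-tailed targets [13] and pseudo-marginal samplers [1] can mix at slow polynomial rates.

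We look for a procedure with four properties:

1. It uses only the samples, with no further communication.
2. It allows any polynomial mixing rate $k^{-a}$.
3. It needs no knowledge of that rate.
4. Its error is optimal in both $T$ and $M$.

For fixed $M$, and with $s=\beta/(\beta+d)$, the optimal error turns out to be as follows.

| Mixing exponent | Minimax MISE |
|---|---|
| $a>1$ | $T^{-2\beta/(2\beta+d)}$ |
| $a=1$ | $(\log T/T)^{2\beta/(2\beta+d)}$ |
| $s<a<1$ | $T^{-2as/(a+s)}$ |
| $a=s$ | $T^{-s}\log T$ |
| $a<s$ | $T^{-a}$ |

For $a<1$, the estimator of [19] cannot do better than $T^{-2a\beta/(2\beta+d)}$. For example, when $\beta=2$, $d=10$ and $a=1/2$, its worst-case error is at least of order $T^{-1/7}$, while ours is of order $T^{-1/4}$.

Below we (1) define the model and the rate for general $M$, (2) give the procedure and its cost, (3) prove matching upper and lower bounds, (4) prove that a deterministic bandwidth is suboptimal, and (5) describe the scope of the results and their relation to earlier work.

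## 2. Embarrassingly Parallel MCMC with Dependent Samples

Fix $\beta,L>0$ and let $\ell$ be the largest integer smaller than $\beta$. Let $\mathcal P(\beta,L)$ be the set of densities $p\le 1$ on $\mathbb R^d$ whose partial derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. The bound $p\le b$ used in [19] reduces to $p\le1$ by rescaling $\theta$. This changes $L$ and multiplies the loss by $b^{1-2M}$.

Machine $m$ reports the first $T$ terms of a stationary sequence $(\theta^m_t)_{t\ge1}$ with marginal density $p_m\in\mathcal P(\beta,L)$. The machines are independent. We measure dependence within a machine by the absolute regularity coefficient
$$
\gamma(k)=\max_m\sup_t\big\|\mathcal L(\theta^m_{\le t},\theta^m_{\ge t+k})-\mathcal L(\theta^m_{\le t})\otimes\mathcal L(\theta^m_{\ge t+k})\big\|_{\rm TV},
$$
where total variation is the supremum over events. If a sequence is a function of a stationary Markov chain with kernel $P$ and invariant law $\Pi$, its coefficient is at most $\int\|P^k(z,\cdot)-\Pi\|_{\rm TV}\,\Pi(dz)$. We fix $a,B>0$ and assume
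$$
\gamma(k)\le Bk^{-a}\qquad(k\ge1).\tag{2.1}
$$

The target and the loss are those of [19]. With $g=p_1\cdots p_M$, the minimax risk is
$$
R(M,T)=\inf_{\hat g}\ \sup\ \mathbb E\int(\hat g-g)^2,
$$
where the supremum is over all subposteriors and sequences just described. Write $n=MT$ and $s=\beta/(\beta+d)$, and define
$$
r(M,T)=\begin{cases}
M^2n^{-2\beta/(2\beta+d)}, & a>1,\\
M^2(\log n/n)^{2\beta/(2\beta+d)}, & a=1,\\
M^2n^{-2as/(a+s)}, & s<a<1,\\
M^2n^{-s}\big(1+\log_+(n^s/M^2)\big), & a=s,\\
MT^{-a}+\min\big\{M^{1+ad/\beta}T^{-a},\ M^2n^{-a(1+s)/(1+a)}\big\}, & a<s.
\end{cases}
$$
Our main result, Theorems 5.5 and 5.8, is that
$$
R(M,T)\asymp\min\{1,r(M,T)\}\qquad\text{for all }M\ge2,\ T\ge5.
$$
The lower bound assumes $L\ge L_0(\beta,d)$, so that the class contains densities that attain the bound $1$.

Unless stated otherwise, constants $c,C$ and those implied by $\asymp$ depend only on $\beta,d,L,a,B$ and the kernel. **They do not depend on $M$ or $T$.**

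## 3. Combining Subposterior Samples

A slowly mixing chain sometimes stays in one place for a long time, which puts a spike in its kernel estimate. We do not know where such spikes occur or how large they are. We do know how much the *mean* of the product estimate can change when the bandwidth is halved. We therefore keep halving the bandwidth until the estimate changes by more than this.

### 3.1. Density product estimates at a sequence of bandwidths

Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K_h=h^{-d}K(\cdot/h)$. By Taylor's theorem there is a constant $A=A(\beta,d,L,K)$ such that
$$
\|K_h*p-p\|_\infty\le Ah^\beta\qquad\text{for all }p\in\mathcal P(\beta,L).
$$
Set $\Lambda=\max\{1,2Ae^A\|K\|_1\}$ and
$$
h_j=2^{-j}M^{-1/\beta},\qquad \lambda_j=\Lambda Mh_j^\beta=\Lambda2^{-j\beta},\qquad J_{\max}=\lceil\log_2n\rceil .
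$$
Given a segment $I$ of $T'=\lfloor T/5\rfloor$ consecutive times, define for $0\le j\le J_{\max}$
$$
\hat p_{m,j}(\theta)=\frac1{T'}\sum_{t\in I}K_{h_j}(\theta-\theta_t^m),\qquad G_j=\prod_{m=1}^M\hat p_{m,j}.
$$
Each $G_j$ is a density product estimate of the kind used in [19].

### 3.2. Bandwidth selection without knowledge of the mixing rate

Let $y_0,\dots,y_J$ lie in a normed space, and put $y_{-1}=0$. Let $\hat\jmath$ be the largest $j\in\{-1,\dots,J\}$ such that
$$
\|y_i-y_{i-1}\|\le2\lambda_{i-1}\quad\text{for all }0\le i\le j.
$$
Define $\operatorname{Stop}(y_0,\dots,y_J)=y_{\hat\jmath}$.

We use this rule twice. Applied at each point, it removes spikes. Applied in $L_2$, it selects the finest bandwidth. We then compare three separated time segments, to guard against rare long excursions.

> **Algorithm 1: Density product estimation from dependent samples**
>
> 1. For each of the segments $(0,T']$, $(2T',3T']$ and $(4T',5T']$:
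>    - form $G_0,\dots,G_{J_{\max}}$;
>    - for each $J\le J_{\max}$, set $F_J(\theta)=\operatorname{Stop}(G_0(\theta),\dots,G_J(\theta))$, using the absolute value;
>    - set $F=\operatorname{Stop}(F_0,\dots,F_{J_{\max}})$, using the $L_2$ norm.
> 2. Among the three resulting functions $F$, find a closest pair in $L_2$. Return either member of that pair as $\hat g$.

## 4. Method Complexity

The machines send $O(dMT)$ scalars in a single round, as in [19]. Evaluating all the $F_J$ at one point takes $O(n\log n)$ kernel evaluations. The remaining steps need $O(\log n)$ integrals over $\mathbb R^d$, which may be costly in high dimension. If $a$ is known and $a\ge s$, these integrals can be skipped, because the proof below shows that $F_J$ attains the rate for a deterministic $J$ whenever $r(M,T)\le1$.

## 5. Theoretical Results

### 5.1. Risk analysis of the density product estimate

Fix one segment, and note that $T'\ge T/10$. Write $u_{m,j}=K_{h_j}*p_m$. Since the machines are independent, $g_j:=\mathbb EG_j=\prod_mu_{m,j}$. Since $h_j^\beta\le1/M$, we have $|u_{m,j}|\le1+A/M$.

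We begin with the bias.

**Lemma 5.1.** *Both $\|g_j-g\|_\infty$ and $\|g_j-g\|_2$ are at most $\lambda_j/2$.*

*Proof.* We have
$$
g_j-g=\sum_{m=1}^M(u_{m,j}-p_m)\prod_{i<m}u_{i,j}\prod_{i>m}p_i.
$$
Each summand is bounded by $Ah_j^\beta e^A$. Because $M\ge2$, each summand also contains a factor $p_i$ or $u_{i,j}$, and these satisfy $\|p_i\|_2\le1$ and $\|u_{i,j}\|_2\le\|K\|_1$. Its $L_2$ norm is therefore at most $Ah_j^\beta e^A\|K\|_1$. Sum over $m$, noting that $\|K\|_1\ge1$. ∎

The variance of $G_j$ can be too large for our purpose, so we work with a truncated version. The next lemma passes such a bound from the factors to their product with no exponential loss in $M$.

**Lemma 5.2.** *Let $Y_1,\dots,Y_M$ be independent, with means satisfying $|u_m|\le1+A/M$. Let $0<\lambda\le\Lambda$ and $\rho(z)=\min\{z^2,\lambda|z|\}$. Then*
$$
\mathbb E\min\Big\{\Big|\prod_mY_m-\prod_mu_m\Big|,\lambda\Big\}^2\le C\sum_m\mathbb E\rho(Y_m-u_m).
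$$

*Proof.* Call the last sum $S$. We may assume $S\le\lambda^2$, as the claim is otherwise trivial. Let $Y'_m=Y_m$ if $|Y_m-u_m|\le\lambda$, and $Y_m'=u_m$ otherwise. Since $Y_m-u_m$ is centered,
$$
\sum_m\mathbb P(Y'_m\ne Y_m)\le \frac S{\lambda^2},\qquad
\sum_m|\mathbb EY_m'-u_m|\le\frac S\lambda\le\sqrt S,\qquad
\sum_m\mathbb V[Y'_m]\le S.
$$
As $S\le\Lambda^2$, any product over distinct indices $m$ of factors chosen from $|u_m|$, $|\mathbb EY'_m|$ and $\mathbb E[Y_m'^2]$ is at most $\exp(2A+2\Lambda+\Lambda^2)$. Telescoping gives
$$
\Big|\prod_m\mathbb EY'_m-\prod_mu_m\Big|\le C\sqrt S,\qquad
\mathbb V\Big[\prod_mY'_m\Big]=\prod_m\mathbb E[Y_m'^2]-\prod_m(\mathbb EY'_m)^2\le CS.
$$
The event that some $Y'_m\neq Y_m$ contributes at most $\lambda^2\cdot S/\lambda^2=S$. ∎

We now use the block form of Berbee's coupling ([2]; see also [21, 23]). Cut a machine's segment into consecutive blocks of length $k$, the last possibly shorter. On an enlarged probability space there is a starred sequence with these properties:

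- Each starred block has the law of the original block.
- Each starred block differs from the original with probability at most $\gamma(k)$.
- The odd starred blocks are mutually independent, and so are the even ones.

We couple the machines independently. If $k\ge T'$, we take the starred sequence to be the original one. Define
$$
V(k)=1+\sum_{i=1}^{k-1}\gamma(i),\qquad \Delta_j=\int\min\{|G_j-g_j|,\lambda_j\}^2,
$$
and let $\Delta_j^*$ be the same integral computed from the starred samples.

**Lemma 5.3.** *For every integer $k\ge1$,*
$$
\mathbb E\Delta^*_j\le CM^2\frac{V(k)}{nh_j^d},\qquad
\mathbb E\Delta_j\le CM^2\Big(\frac{V(k)}{nh_j^d}+h_j^\beta\gamma(k)\Big).
$$
*Moreover, with probability at least $1-2n\gamma(k)/k$, we have $\Delta_j=\Delta_j^*$ for all $j$.*

*Proof.* Put $h=h_j$. The function $(y,z)\mapsto\int K_h(\theta-y)K_h(\theta-z)\,d\theta$ is bounded by $h^{-d}\|K\|_2^2$. Integrate it against the difference between the joint law of $(\theta_t^m,\theta_{t'}^m)$ and the product of its marginals. For $t\ne t'$ this gives
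$$
\Big|\int\operatorname{Cov}\big(K_h(\theta-\theta^m_t),K_h(\theta-\theta^m_{t'})\big)\,d\theta\Big|\le2\gamma(|t-t'|)\,h^{-d}\|K\|_2^2 .
$$
The kernel sum over a block of length $k'\le k$ thus has integrated variance at most $4k'V(k)h^{-d}\|K\|_2^2$. Treating odd and even blocks separately, we obtain the first bound below, and the coupling probability gives the second:
$$
\int\mathbb V[\hat p^*_{m,j}]\le\frac{8\|K\|_2^2V(k)}{T'h^d},\qquad
\mathbb E\|\hat p_{m,j}-\hat p^*_{m,j}\|_1\le2\|K\|_1\gamma(k).
$$

Both estimates have mean $u_{m,j}$. Apply Lemma 5.2 at each $\theta$ with $\lambda=\lambda_j$, and integrate. For $\Delta_j^*$, use $\rho(x)\le x^2$. For $\Delta_j$, use $\rho(x+y)\le4x^2+2\lambda|y|$ with $x=\hat p_{m,j}^*-u_{m,j}$ and $y=\hat p_{m,j}-\hat p_{m,j}^*$.

The last claim is a union bound over at most $2n/k$ blocks when $k<T'$, and is trivial otherwise. ∎

Next we show that the stopping rules pay only for these truncated errors. The statement is deterministic.

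**Lemma 5.4.** *We always have $\|F-g\|_2\le C$. Moreover, for every $0\le J\le J_{\max}$,*
$$
\|F-g\|_2^2\le C\Big(\lambda_J^2+\sum_{j=0}^J\Delta_j\Big).
$$

*Proof.* Consider $\operatorname{Stop}(y_0,\dots,y_J)$ and a point $y$. Suppose that $0\le j\le J+1$ and that $\|y_i-y\|\le\lambda_i$ for $-1\le i<j$. Then the tests with $i<j$ all pass, so $\hat\jmath\ge j-1$ and
$$
\|y_{\hat\jmath}-y\|\le\lambda_{j-1}+\sum_{i\ge j}2\lambda_{i-1}\le D\lambda_j,\qquad D=\frac{3\cdot2^\beta}{1-2^{-\beta}}.\tag{5.1}
$$
In both of our applications the condition at $i=-1$ holds, because $\|g\|_\infty\le1$ and $\|g\|_2\le1$. Taking $j=0$ in $L_2$ proves the first claim.

Now fix $\theta$. Suppose there is a first $j\le J$ with $|G_j-g|>\lambda_j$ at $\theta$. Then $|G_j-g_j|>\lambda_j/2$ by Lemma 5.1, and (5.1) gives
$$
|F_J-g|\le2D\min\{|G_j-g_j|,\lambda_j\}.
$$
If there is no such $j$, then $F_J=G_J$ at $\theta$, and
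$$
|F_J-g|\le\min\{|G_J-g_J|,\lambda_J\}+|g_J-g|.
$$
Writing $S_J=\sum_{j\le J}\Delta_j$ and integrating, we get
$$
\|F_J-g\|_2\le2D\sqrt{S_J}+\lambda_J/2.\tag{5.2}
$$

Finally, apply (5.1) in $L_2$ to $F_0,\dots,F_{J_{\max}}$. If there is a first $j\le J$ with $\|F_j-g\|_2>\lambda_j$, then (5.2) gives $\lambda_j<4D\sqrt{S_j}$, and so $\|F-g\|_2\le4D^2\sqrt{S_J}$. Otherwise $\|F-g\|_2\le D\lambda_{J+1}$. ∎

We need some notation for the relevant bandwidths. Let
$$
h_-=\begin{cases}n^{-1/(2\beta+d)},&a>1,\\ (\log n/n)^{1/(2\beta+d)},&a=1,\\ n^{-a/(\beta+a(\beta+d))},&a<1.\end{cases}
$$
For $a<1$, also put $h_+=n^{-a/((1+a)(\beta+d))}>h_-$ and
$$
v(h)=h^{-\beta}(nh^{\beta+d})^{-a},\qquad
\mathcal E(h)=M^2h^{2\beta}v(h)=M^2n^{-a}h^{(\beta+d)(s-a)}.
$$
Then $v(h_-)=1$, and $v(h)\ge h^d$ exactly when $h\le h_+$. Direct substitution gives
$$
\mathcal E(h_-)=M^2n^{-\frac{2as}{a+s}},\qquad
\mathcal E(h_+)=M^2n^{-\frac{a(1+s)}{1+a}},\qquad
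\mathcal E(h_0)=v(h_0)=M^{1+\frac{ad}\beta}T^{-a}.\tag{5.3}
$$

**Theorem 5.5.** *Algorithm 1 does not depend on $a$ or $B$. Under (2.1), for all $M\ge2$, $T\ge5$ and $p_1,\dots,p_M\in\mathcal P(\beta,L)$, it satisfies*
$$
\mathbb E\int(\hat g-p_1\cdots p_M)^2\le C\min\{1,r(M,T)\}.
$$

*Proof.* Let $\xi=\|F-g\|_2^2$ for one segment. The output is one of three identically distributed estimates. Its loss is therefore bounded by a constant, and its risk is at most $3\mathbb E\xi$.

If $h_->h_0$, then $M^2h_-^{2\beta}>1$, which implies $r\ge1$. (For $a<s$, use $\mathcal E(h_+)\ge\mathcal E(h_-)>1$ and $\mathcal E(h_0)=v(h_0)>1$.) There is then nothing more to prove. So assume $h_-\le h_0$, and let $J$ be the last index with $h_J\ge h_-$. Then $J\le J_{\max}$ and $\lambda_J^2\le CM^2h_-^{2\beta}$.

*Case $a\ge1$.* Take $k=T'$, so that $\Delta_j=\Delta_j^*$. We have $V(k)\le C$ if $a>1$, and $V(k)\le C\log n$ if $a=1$. Lemmas 5.3 and 5.4 give
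$$
\mathbb E\xi\le CM^2\big(h_-^{2\beta}+V(k)/(nh_-^d)\big)\le Cr .
$$

*Case $a<1$.* Now $V(k)\le Ck^{1-a}$. For $j\le J$ we have $nh_j^{\beta+d}\ge h_-^{-\beta/a}\ge1$. We use a different coupling for each $j$, with block length $k=\lceil nh_j^{\beta+d}\rceil$. Lemma 5.3 then gives
$$
\mathbb E\Delta_j\le C\mathcal E(h_j).\tag{5.4}
$$
Since $\lambda_J^2\le C\mathcal E(h_J)$, it follows that $\mathbb E\xi\le C\sum_{j\le J}\mathcal E(h_j)$. This is a geometric sum.

- If $a>s$, it is at most $C\mathcal E(h_-)=Cr$.
- If $a=s$, its $J+1\le C(1+\log(n^s/M^2))$ terms all equal $M^2n^{-s}$, so it is at most $Cr$.
- If $a<s$, it is at most $C\mathcal E(h_0)$.

By (5.3), it remains to prove the bound $C(MT^{-a}+\mathcal E(h_+))$ when $a<s$. We first bound the tail of $\xi$. By (5.4),
$$
\lambda_J^2+\sum_{j\le J:\,h_j\le h_+}\mathbb E\Delta_j\le C\mathcal E(h_+).
$$
Fix $t\ge1$, and put $k_+=nh_+^{\beta+d}=n^{1/(1+a)}$. For the remaining indices use a single coupling, with $k=\lceil k_+\sqrt t\rceil$. It fails with probability at most $2Bnk^{-1-a}\le Ct^{-(1+a)/2}$. Also,
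$$
\sum_{j:\,h_j>h_+}\mathbb E\Delta_j^*\le\frac{CM^2k^{1-a}}{nh_+^d}\le Ct^{(1-a)/2}\mathcal E(h_+).
$$
Lemma 5.4 and Markov's inequality now yield
$$
\mathbb P\big(\xi>t\,\mathcal E(h_+)\big)\le Ct^{-(1+a)/2}\qquad(t\ge1).\tag{5.5}
$$

Let $\xi_1,\xi_2,\xi_3$ be the losses on the three segments. Suppose two of the estimates are within distance $x$ of $g$. Then a closest pair has distance at most $2x$ and contains one of these two, so $\|\hat g-g\|_2\le3x$. Hence
$$
\|\hat g-g\|_2^2\le9\operatorname{median}(\xi_1,\xi_2,\xi_3).
$$
The joint law of the three segments, over all machines, is within $2M\gamma(T')\le CMT^{-a}$ in total variation of the law of three independent segments. For independent segments, (5.5) shows that the median exceeds $t\,\mathcal E(h_+)$ with probability at most $Ct^{-1-a}$, which is integrable over $t\ge1$. Since the losses are bounded, the risk is at most $C(MT^{-a}+\mathcal E(h_+))$. ∎

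### 5.2. Lower bounds for every combination procedure

Let $Q_0=[0,\frac12]^d$. Fix a smooth, compactly supported density $\phi\le1$ that equals $1$ on $Q_0$. Fix also a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. From now on $L\ge L_0$, where $L_0$ is large enough in terms of $\phi$, $\psi$ and $\beta$.

Our first construction hides perturbations of the density in states that a Metropolis–Hastings chain enters rarely and leaves slowly.

**Lemma 5.6.** *Let $Q_1,Q_2,\ldots\subset Q_0$ be finitely many cubes with disjoint interiors and sides $H_i\le h_0$. Let $\mu_i$ be finitely supported probability distributions on $[1,T]$, with means $\bar w_i$. Suppose that, for some $C_0\ge1$,*

1. *$H_i^\beta w\le C_0\bar w_i$ for all $w$ in the support of $\mu_i$;*
2. *$nH_i^{2\beta+d}\le C_0\bar w_i$;*
3. *$\sum_iH_i^d\,\mu_i((u,\infty))\le C_0u^{-a}$ for all $u\ge1$.*

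*Then $R(M,T)\ge cM^2\sum_iH_i^{2\beta+d}$, where $c$ may also depend on $C_0$.*

*Proof.* Put $\eta=\min\{1,B/(2C_0\Gamma(a+1))\}$ and $\epsilon=\eta/(2C_0)$.

*The densities.* Let $z=1-1/(2M)$ and $p_0(\theta)=z\phi(z^{1/d}\theta)$. This density equals $z$ on $Q_0$. Let $\psi_i$ be $\psi$ translated and dilated to $Q_i$. For each binary vector $\omega$, give every machine the subposterior
$$
p_\omega=p_0\Big(1+\epsilon\sum_i\omega_iH_i^\beta\psi_i\Big).
$$
This is a density, and $p_\omega\le1$ because $\epsilon H_i^\beta\le1/(2M)$. The bumps $H_i^\beta\psi_i$ have disjoint supports and a common Hölder constant, so $p_\omega\in\mathcal P(\beta,L)$.

On $Q_i$, the product $p_\omega^M$ depends only on $\omega_i$. There we have $p_\omega\ge1-1/M$, and the derivative of $x^M$ on $[1-1/M,1]$ is at least $M/e$. Changing $\omega_i$ therefore changes the product by at least $cM^2H_i^{2\beta+d}$ in squared $L_2(Q_i)$ distance.

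*The chains.* Let $\mu_i'=(1-\eta)\delta_1+\eta\mu_i$. Its mean $W_i$ is at least $\max\{1,\eta\bar w_i\}$. Define a law on pairs $(\theta,w)$ by
$$
\Pi_\omega(d\theta,w)=p_0(\theta)\,\mu'_i(w)\Big(1+\epsilon\,\omega_iH_i^\beta\psi_i(\theta)\frac w{W_i}\Big)d\theta\qquad(\theta\in Q_i),
$$
and by $p_0(\theta)\,d\theta$ with $w=1$ outside the cubes. Condition 1 makes the bracket at least $1/2$. The $\theta$-marginal is $p_\omega$. The $w$-marginal does not depend on $\omega$, because $\int\psi_i=0$.

Let $\nu_\omega(d\theta,w)$ be the probability law proportional to $\Pi_\omega(d\theta,w)/w$. Its normalizing constant does not depend on $\omega$. It is at least $1/2$, since $Q_0$ has mass at most $1/2$. Each machine runs the independence Metropolis–Hastings sampler with target $\Pi_\omega$ and proposal $\nu_\omega$, starts it from $\Pi_\omega$, and reports $\theta$. A move from weight $w$ to weight $w'$ is accepted with probability $\min\{1,w'/w\}$.

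*Mixing.* Run two copies from independent stationary starts, using the same proposals and uniform variables. Let $w_*$ be the larger initial weight. Until the copies meet, both weights stay at most $w_*$, since both copies would accept any heavier proposal. At each step they therefore meet with probability at least $1/w_*$. With $E$ an independent standard exponential variable, condition 3 gives
$$
\gamma(k)\le2\,\mathbb E_{\Pi_\omega}(1-1/w)^k\le2\,\mathbb P\big(w>\max\{1,k/E\}\big)\le2\eta C_0\Gamma(a+1)k^{-a}\le Bk^{-a}.
$$

*Information.* Changing $\omega_i$ from $0$ to $1$ changes the initial law by a $\chi^2$ divergence of at most
$$
\epsilon^2H_i^{2\beta+d}\sum_w\mu_i'(w)\frac{w^2}{W_i^2}\le\frac{\epsilon^2TH_i^{2\beta+d}}{W_i}.
$$
It changes the proposal law by a $\chi^2$ divergence of at most $2\epsilon^2H_i^{2\beta+d}/W_i$. The samples are a function of the initial states, proposals and uniform variables, and this function does not depend on $\omega$. By condition 2, the Kullback–Leibler divergence between the two laws of all the samples is at most $3\epsilon^2nH_i^{2\beta+d}/W_i\le3/4$. By Pinsker's inequality, their total variation distance is at most $2/3$.

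We finish with Assouad's argument [22]. For any two laws $P_0,P_1$ and functions $f_0,f_1$,
$$
\mathbb E_0\|\hat g-f_0\|_{L_2(Q_i)}^2+\mathbb E_1\|\hat g-f_1\|_{L_2(Q_i)}^2\ge\tfrac12\|f_0-f_1\|_{L_2(Q_i)}^2\big(1-\|P_0-P_1\|_{\rm TV}\big).
$$
Apply this to each pair of vectors that differ only in $\omega_i$, average over the other coordinates, and sum over $i$. ∎

Our second construction uses a *trap chain*. Let $a\le1$ and $\varepsilon\le\min\{1,BT^{-a}/2\}$. A hidden state is drawn from a law that gives mass $1-\varepsilon$ to a state called "free". At each step it is redrawn from that law with probability $1/T$. Given the hidden states, the samples are independent, each with a law determined by the current state. Then
$$
\gamma(k)\le2\varepsilon(1-1/T)^k\le BT^{-a}e^{-k/T}\le Bk^{-a},
$$
so (2.1) holds. With probability at least $\varepsilon/e$, the initial state is not free and is never redrawn during the $T$ samples. With probability at least $1-2\varepsilon$, the state is free throughout.

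**Lemma 5.7.** *If $a\le1$, then $R(M,T)\ge c\min\{1,MT^{-a}\}$.*

*Proof.* Let $\phi'$ be a translate of $\phi$ whose support is disjoint from that of $\phi$. Put $\varepsilon=\min\{BT^{-a}/2,1/(4M)\}$.

Under $P_0$, every machine runs a trap chain that samples from $\phi$ when free and from $\phi'$ otherwise. The product is $f_0=((1-\varepsilon)\phi+\varepsilon\phi')^M$, which is at least $3/4$ on $Q_0$.

Under $P_m$, for $1\le m\le M$, machine $m$ draws independently from $\phi'$ and the others draw independently from $\phi$. For each such $m$ the product is zero.

For each $m$, consider the event that machine $m$ is trapped throughout and all others are free throughout. These events are disjoint, and each has probability at least $(\varepsilon/e)(1-2M\varepsilon)\ge\varepsilon/(2e)$. Hence $P_0\ge\frac{\varepsilon}{2e}\sum_mP_m$ as measures. An estimator with worst-case risk $R'$ therefore satisfies
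$$
\Big(1+\frac{M\varepsilon}{2e}\Big)R'\ge\frac\varepsilon{2e}\sum_{m=1}^M\mathbb E_m\big[\|\hat g-f_0\|_2^2+\|\hat g\|_2^2\big]\ge\frac{M\varepsilon}{4e}\|f_0\|_2^2\ge cM\varepsilon.
$$
Since $M\varepsilon\le1/4$, the claim follows. ∎

Together, the two constructions match the upper bound in every regime.

**Theorem 5.8.** *If $L\ge L_0$, then $R(M,T)\ge c\min\{1,r(M,T)\}$ for all $M\ge2$ and $T\ge5$.*

*Proof.* *Case $a\ge1$.* Let $H=\frac12\min\{h_0,h_-\}$, and place $\lfloor 1/(2H)\rfloor^d$ cubes of side $H$ in $Q_0$. Once its conditions are checked, Lemma 5.6 gives $R\ge cM^2H^{2\beta}\ge c\min\{1,r\}$.

If $a>1$, take $\mu_i=\delta_1$. The conditions are immediate, and the resulting samples are independent.

If $a=1$, take $\mu_i(w)\propto1/w$ on the powers of two in $[1,W]$, where $W=\min\{T,H^{-\beta}\}$. Condition 1 holds because $H^\beta w\le1$. Condition 3 holds because $\mu_i((u,\infty))\le2/u$. For condition 2 there are two possibilities. If $T\ge M$, then $W\ge n^c$, so $\bar w_i\ge c\log n\ge cnH^{2\beta+d}$. If $T<M$, then $nH^{2\beta+d}\le n/M^2\le1$.

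*Case $a<1$ and $h_-\le h_0$.* Let $\bar h=\min\{h_0,h_+\}$, and let $\mathcal H$ be the set of numbers $2^{-j}\bar h$, $j\ge0$, that are at least $h_-$. For each $h\in\mathcal H$, take $\lfloor v(h)h^{-d}\rfloor\ge1$ cubes whose side is the power of two in $(\kappa h/2,\kappa h]$.

Their total volume is at most $\kappa^d\sum_{h\in\mathcal H}v(h)\le C\kappa^d$. Choose the constant $\kappa\le1/2$ so that this is at most $2^{-d}$. The cubes can then be packed into $Q_0$ as dyadic cubes, largest first.

To each cube associated with $h$, assign
$$
\mu_i=(1-h^\beta)\delta_1+h^\beta\delta_{w_h},\qquad w_h=nh^{\beta+d}\in[1,T].
$$
Conditions 1 and 2 hold because $\bar w_i\ge h^\beta w_h$. The left side of condition 3 is at most
$$
\sum_{h:\,w_h>u}v(h)h^\beta=\sum_{h:\,w_h>u}w_h^{-a}\le Cu^{-a}.
$$
Lemma 5.6 gives $R\ge c\sum_{h\in\mathcal H}\mathcal E(h)$.

- If $a>s$, the smallest $h$ gives $R\ge c\mathcal E(h_-)=cr$.
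- If $a<s$, the largest $h$ gives $R\ge c\min\{\mathcal E(h_0),\mathcal E(h_+)\}$. Lemma 5.7 supplies the other term of $r$.
- If $a=s$, every term equals $M^2n^{-s}$. We have $\log(h_0/h_-)=\frac1{2\beta}\log(n^s/M^2)$ and $\log(h_+/h_-)\ge c\log n$. The number of terms is therefore at least $c(1+\log(n^s/M^2))$.

*Case $a<1$ and $h_->h_0$.* Use the same construction at the single value $h=h_0$, with $\lfloor h^{-d}\rfloor$ cubes and $w_h=\max\{1,nh^{\beta+d}\}$. Condition 3 holds because $v(h_0)>1$. We obtain $R\ge cM^2h_0^{2\beta}=c$. ∎

Solving $r(M,T)\to0$ gives the chain length required by $M$ machines. Along any sequence of pairs $(M,T)$, the minimax risk tends to zero if and only if $T/T_*(M)\to\infty$, where
$$
T_*(M)=\begin{cases}M^{1+d/\beta},&a>1,\\ M^{1+d/\beta}\log M,&a=1,\\ M^{1/a+d/\beta},&a<1.\end{cases}
$$

### 5.3. Suboptimality of a deterministic bandwidth

Last, we show that retuning the estimator of [19] does not give these rates. The next result covers the Gaussian kernel used there, as well as kernels of higher order.

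**Theorem 5.9.** *Fix $M\ge2$, $a<1$, $L\ge L_0$, and a bounded, integrable kernel $K$ with integral one. Let $G^{(h)}$ be the product of the $M$ kernel estimates with bandwidth $h$, each using all $T\ge5$ samples. Then*
$$
\inf_{h>0}\ \sup\ \mathbb E\|G^{(h)}-g\|_2^2\ge cT^{-2a\beta/(2\beta+d)},
$$
*where the supremum is as in Section 2 and constants may now depend on $M$.*

*Proof.* The worst-case risk is at least
$$
b(h)^2:=\sup_{p_1,\dots,p_M}\Big\|\prod_mK_h*p_m-g\Big\|_2^2,
$$
which does not depend on the sample size. To bound $b(h)$ from below, apply the same estimator to $T_1\ge\max\{5,h^{-d}\}$ independent samples per machine. Each factor has bounded second moment and integrated variance at most $C/(T_1h^d)$. By telescoping, the product has integrated variance at most $C/(T_1h^d)$. The first case of Theorem 5.8 used only independent samples, so
$$
b(h)^2+\frac C{T_1h^d}\ge cT_1^{-2\beta/(2\beta+d)}.
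$$
Choosing $T_1=\lceil C_1\min\{h,1\}^{-2\beta-d}\rceil$ with $C_1$ large gives $b(h)^2\ge c\min\{h,1\}^{2\beta}$.

Now let every subposterior be $\phi$, and let machines $2,\dots,M$ draw independent samples. Machine 1 runs a trap chain with $\varepsilon=\min\{1,B/2\}T^{-a}$. When free, it samples from $\phi$. Each other hidden state is a point $\zeta\sim\phi$, which the machine reports repeatedly.

With probability at least $\varepsilon/e$, its kernel estimate is $K_h(\cdot-\zeta)$. Apply Jensen's inequality over the other machines, and then $\|f-g\|_2^2\ge\frac12\|f\|_2^2-1$. This gives
$$
\mathbb E\|G^{(h)}-g\|_2^2\ge\frac\varepsilon e\Big(\frac12\int(K_h^2*\phi)(K_h*\phi)^{2M-2}-1\Big).
$$
As $h\to0$, we have $h^dK_h^2*\phi\to\|K\|_2^2\phi$ and $K_h*\phi\to\phi$ uniformly. The right side is thus at least $cT^{-a}h^{-d}$ for all $h$ below some constant.

For those $h$, we conclude from $\max\{h^{2\beta},T^{-a}h^{-d}\}\ge T^{-2a\beta/(2\beta+d)}$. For larger $h$, the bias bound suffices. ∎

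For every $a<1$, the exponent $2a\beta/(2\beta+d)$ is strictly smaller than the optimal exponent $\min\{a,2as/(a+s)\}$. The same proof applies after any deterministic thinning of the chains.

## 6. Method Scope

**Other mixing rates.** Lemmas 5.3 and 5.4 do not use (2.1). For arbitrary mixing coefficients, Algorithm 1 satisfies
$$
\mathbb E\|\hat g-g\|_2^2\le CM^2\min_{0\le J\le J_{\max}}\Big\{h_J^{2\beta}+\sum_{j=0}^J\inf_{k\ge1}\Big(\frac{V(k)}{nh_j^d}+h_j^\beta\gamma(k)\Big)\Big\}.
$$

**Burn-in.** Suppose the retained samples of each machine are within $CT^{-a}$ in total variation of a stationary sequence in our class. The loss is bounded, so the risk increases by at most $CMT^{-a}\le Cr(M,T)$. Theorem 5.5 therefore still holds.

**Normalization.** Suppose $g$ is supported in a known set $\mathcal X$ of finite volume, and let $Z=\int g>0$. Normalize the positive part of $\hat g$ on $\mathcal X$ to obtain $\hat\pi$, using any density if that part vanishes. Then $\|\hat\pi-g/Z\|_{\rm TV}\le\|\hat g-g\|_{L_1(\mathcal X)}/Z$, and so
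$$
\mathbb E\|\hat\pi-g/Z\|_{\rm TV}^2\le C|\mathcal X|\,r(M,T)/Z^2.
$$
This bound is weak when the subposteriors overlap little. Our optimality claims concern the unnormalized loss of [19].

**Limits.** The procedure needs $\beta$ and $L$. The lower bounds are worst cases over samplers, including samplers with auxiliary variables. A particular sampler, or access to exact density values, may permit faster rates.

## 7. Related Work

The closest work is [19], from which we take the problem, the smoothness class and the estimates $G_j$. Miroshnikov and Savelev [18] derive asymptotic MISE expansions and optimal bandwidths for those estimates at fixed $M$. Wang and Dunson [24] bound the smoothing error of a product of kernel-smoothed subposteriors. Wang, Guo, Heller and Dunson [25] give bounds for partition trees with explicit dependence on $M$, assuming independent samples. Carlotti, Liu and Yao [3] estimate expectations under the product, and also assume independent samples for their rate. Fusion methods [4] use evaluations of the densities. De Souza et al. [9] discuss practical failures of combination procedures. Smoothing according to the pooled sample size is familiar from divide-and-conquer regression [26].

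For a single density, Viennet [23] showed that summable absolute regularity coefficients preserve the MISE rate for independent samples. The case of fixed $M$ and $a>1$ is thus essentially known. Deb and Mukherjee [6] study empirical processes and nonparametric learning when the coefficients are not summable. To our knowledge, the minimax rates for $a\le1$ and the joint rate in $(M,T,a)$ are new.

Several of our tools are borrowed. The stopping rule is a form of Lepski's method [14, 15] with the roles of bias and noise exchanged. Such reversed rules have been used to adapt to an unknown level of contamination [12, 16]. Coupling with a block length matched to the deviation level appears in the Fuk–Nagaev inequalities of Rio [21]. The comparison of three segments is the median device of Nemirovsky and Yudin [20]; see also [11]. The coupling of independence samplers is the one used by Corcoran and Tweedie [5], and the link between importance weights and slow mixing is studied in [17]. Hiding a shift in rare large values follows lower bounds for heavy-tailed means [8]. For background on absolute regularity, see [7, 10].

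## 8. Discussion and Future Work

We have determined how accurately a subposterior density product can be estimated from $M$ polynomially mixing chains of length $T$. The rate of [19] is attainable exactly when $a>1$. For $a<1$, choosing the bandwidth from the samples gives a polynomial improvement over every deterministic bandwidth, and requires no knowledge of the mixing rate.

Three questions remain open: adaptation to smoothness and mixing at the same time, the sharp dependence on $M$ for the normalized posterior when the overlap is small, and efficient sampling from the selected estimate in high dimension.
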